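# Convergence of Pareto Minima from a Single Inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Oppezzi and Rossi on approximate Pareto minima of a pointwise convergent, uniformly strongly lower semicontinuous sequence of functions, for an ordering cone with nonempty interior. The theorem states that limits of approximate minimum points are weak minimum points, and that the values converge if the cone is normal and the sequence is also uniformly strongly upper semicontinuous. We obtain both assertions by substitution in one elementary inclusion. An example shows that the second assertion fails for every such cone which is not normal.

**Key Words.** Vector optimization, weak Pareto minima, cone semicontinuity, normal cones, stability.

## 1. Introduction

The behavior of efficient points under perturbation has been studied for sequences of sets and for sequences of optimization problems (Refs. 1–2). For pointwise convergent functions on an arbitrary topological space, Oppezzi and Rossi proved a theorem on the convergence of minimum points and minimum values (Ref. 3, Theorem 4.3). This theorem, which is independent of the existence results of that paper, is our subject. Later, the same authors developed a Γ-convergence for vector-valued functions, with a theorem on limits of approximate minimizers (Refs. 4–5).

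The proof in Ref. 3 consists of two separate arguments. Weak minimality comes from a chain of estimates involving a vector $\varepsilon$, its fractions $\varepsilon/4$ and $\varepsilon/2$, and a sequence $\varepsilon_n\to\varepsilon$. For the values, a further subsequence is extracted with errors $\varepsilon/j$, the sandwich theorem for normal cones is quoted from Ref. 6, and the argument is repeated along every subsequence.

Here, both arguments are replaced by the inclusion (1) below, which concerns an arbitrary set $W$ and is proved by adding two relations. When $W$ is the cone, it gives weak minimality. When $W$ is a full neighborhood of the limit value, it gives convergence of the values. No further estimate or extraction is needed, and no result is quoted.

The ingredients have precedents. Sets of the form $W+C$ appear in the usual definition of cone semicontinuity (Ref. 7), and the passage between that definition and the one using interior points of $C$ is known (Ref. 8; see also Ref. 9, Section 2). For a single map, Ref. 9, Lemma 3.2, uses the openness of $\operatorname{int}C$ much as we do. Inclusion (1) is a version of the lower-limit inequality of Γ-convergence (cf. Ref. 4); for scalar functions, its derivation from equi-semicontinuity is classical (Ref. 10). Our contribution is to state it with a free set and a free convergent sequence, so that the whole theorem follows without setting up a variational convergence. Our detailed comparison is with Ref. 3, since the full texts of Refs. 4–5 were not available to us.

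Section 2 fixes the definitions. Section 3 contains the proof, followed by two remarks on the hypotheses.

## 2. Preliminaries

Let $X$ be a topological space and let $Y$ be a real topological vector space. Let $C\subset Y$ be a closed, convex, and pointed cone with $\operatorname{int}C\neq\emptyset$, and put $C_o=C\setminus\{0\}$. The relations $y\le y'$ and $y<y'$ mean $y'-y\in C$ and $y'-y\in C_o$, respectively. Since $C+C\subset C$ and $C\cap(-C)=\{0\}$, the relations $u\le v<w$ imply $u<w$.

**Definition 2.1.** See Ref. 3. Let $A\subset Y$ and $b\in Y$.

(i) $b$ is a $C$-minorant for $A$ iff no $a\in A$ satisfies $a<b$.

(ii) $b\in\inf_C A$ iff $b$ is a $C$-minorant for $A$ and no $b'>b$ is one.

(iii) $b$ is a weak $C$-minorant for $A$ iff no $a\in A$ satisfies $b-a\in\operatorname{int}C$. If also $b\in A$, then $b$ is a weak $C$-minimum for $A$.

**Definition 2.2.** See Ref. 3. A sequence of functions $f_n:X\to Y$ is uniformly strongly lower [upper] $C$-semicontinuous iff, given $x_o\in X$ and $\varepsilon\in\operatorname{int}C$, some neighborhood $U$ of $x_o$ satisfies

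$$f_n(x)>f_n(x_o)-\varepsilon\quad[f_n(x)<f_n(x_o)+\varepsilon],\qquad\forall x\in U,\ \forall n.$$

Thus, the upper property for $C$ is the lower property for $-C$.

**Definition 2.3.** See Ref. 6, Chapter 2. A set $W\subset Y$ is full iff

$$(W+C)\cap(W-C)=W.$$

The cone $C$ is normal iff $0$ (equivalently, by translation, each point of $Y$) has a base of full neighborhoods.

## 3. Convergence of Minimum Points and Values

**Theorem 3.1.** See Ref. 3, Theorem 4.3. Let $C$ be as in Section 2, and let $f_n:X\to Y$ be a uniformly strongly lower $C$-semicontinuous sequence converging pointwise to $f:X\to Y$. Let $x_n\in X$, $b_n\in\inf_C f_n(X)$, and $\delta_n\in C_o$ satisfy

$$f_n(x_n)<b_n+\delta_n,\qquad \delta_n\to0,$$

and let a subsequence $(x_{n_k})$ converge to $\bar x\in X$. Then:

(i) $f(\bar x)$ is a weak $C$-minimum for $f(X)$;

(ii) if, in addition, $C$ is normal and $(f_n)$ is uniformly strongly upper $C$-semicontinuous, then $f_{n_k}(x_{n_k})\to f(\bar x)$.

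**Proof.** Relabel the given subsequence so that $x_n\to\bar x$, and put $d_n=f_n(x_n)-f_n(\bar x)$. For every set $W\subset Y$ and every sequence $y_n\to y\in\operatorname{int}W$, we have

$$y_n+d_n\in W+C,\qquad\text{for all large }n.\tag{1}$$

Indeed, choose $\varepsilon\in\operatorname{int}C$ with $y-\varepsilon\in\operatorname{int}W$; a small positive multiple of any interior point of $C$ will do. For large $n$, convergence gives $y_n-\varepsilon\in W$, and the lower semicontinuity at $\bar x$ gives $d_n+\varepsilon\in C$. Adding these relations yields (1).

(i) Suppose that $f(\bar x)-f(x)\in\operatorname{int}C$ for some $x\in X$. Take $W=C$ and $y_n=f_n(\bar x)-f_n(x)-\delta_n$ in (1). Since $C+C\subset C$, for large $n$ we get

$$f_n(x)\le f_n(x_n)-\delta_n<b_n.$$

This is impossible, because $b_n$ is a $C$-minorant for $f_n(X)$.

(ii) By the upper semicontinuity, (1) holds also with $-C$ in place of $C$. Take $y_n=f_n(\bar x)$, and let $W$ be any full neighborhood of $f(\bar x)$. For large $n$, we get

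$$f_n(x_n)\in(W+C)\cap(W-C)=W.$$

These neighborhoods form a base at $f(\bar x)$, so $f_n(x_n)\to f(\bar x)$. □

**Remark 3.1.**

(i) The proof does not use the closedness of $C$, the positivity of $\delta_n$, or semicontinuity at points other than $\bar x$. It applies unchanged to nets.

(ii) It is enough that $b_n$ be a weak $C$-minorant for $f_n(X)$ with $f_n(x_n)\le b_n+\delta_n$. To see this, take $W=\operatorname{int}C$ in part (i) of the proof. Since $\operatorname{int}C+C\subset\operatorname{int}C$, we reach the contradiction $b_n-f_n(x)\in\operatorname{int}C$. In particular, the choice $b_n=f_n(x_n)$, $\delta_n=0$ covers sequences of weak minimum points.

**Remark 3.2.** Normality cannot be replaced by a weaker condition on the cone. For every $C$ as in Section 2 which is not normal, the following example satisfies all the other hypotheses of Theorem 3.1(ii), but not its conclusion. It rests on the familiar link between normality and order intervals (cf. Ref. 11, Theorem 7.9).

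Since $C$ is not normal, $Y\ne\{0\}$, so pointedness gives $\operatorname{int}C\subset C_o$. Fix $e\in\operatorname{int}C$. The sets

$$I_n=\{y\in Y:-e/n\le y\le e/n\},\qquad n\ge1,$$

are full neighborhoods of $0$, and therefore do not form a base. Hence, there are a neighborhood $V$ of $0$ and points $z_n\in I_n\setminus V$, $n\ge 1$. On $X=\{0\}\cup\{1/n:n\ge1\}\subset\mathbb R$, define

$$f_n(x)=\begin{cases}z_n,&\text{if }x=1/n,\\ 0,&\text{otherwise.}\end{cases}$$

Then, $f_n\to f=0$ pointwise.

Given $\varepsilon\in\operatorname{int}C$, choose $N$ such that $e/n<\varepsilon$ for all $n\ge N$. On $X\cap[0,1/N]$, we have $-\varepsilon<f_n(x)<\varepsilon$ for every $n$. So, both properties of Definition 2.2 hold at $0$. They hold trivially at the other points, which are isolated.

Put $b_n=0$ if $z_n\in C$, and $b_n=z_n$ otherwise. Then, $b_n$ is a $C$-minorant for $f_n(X)=\{0,z_n\}$ and belongs to this set, whence $b_n\in\inf_C f_n(X)$. With $x_n=1/n$ and $\delta_n=2e/n$, we have

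$$f_n(x_n)\le b_n+e/n<b_n+\delta_n,\qquad x_n\to0.$$

Nevertheless, $f_n(x_n)=z_n\notin V$ for every $n$, so $f_n(x_n)\not\to f(0)$.
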